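# Choosing a Shared Tucker Factor in the Spectral Norm: a Factor-Two Threshold for Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A truncated SVD gives the best basis for the columns of a matrix in the spectral norm. In the shared-factor Tucker format, one basis must serve $s$ unfoldings of a tensor, and the SF-HOSVD algorithm obtains it from the SVD of their concatenation. We measure a shared factor by the largest spectral-norm error it leaves in these unfoldings and ask how far SF-HOSVD can be improved at the same rank. Its worst-case ratio to the optimum is $\sqrt s$. For $s=2$ we give an exact, constructive formula for the optimum, while for $s=3$ exact optimization is NP-hard. For every fixed $s$ and $\varepsilon>0$, we achieve the ratio $2+\varepsilon$ in randomized polynomial time, treating eigendecompositions and semidefinite programs as exact primitives. The constant 2 is sharp: for all sufficiently large fixed $s$, the ratio $2-\varepsilon$ is Unique-Games-hard, and hence NP-hard by the recently announced proof of the Unique Games Conjecture.

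## 1 INTRODUCTION

The Tucker decomposition compresses a tensor by choosing a low-dimensional basis for each mode. When several modes index the same objects, it is natural to store one basis for all of them. Peshekhonov et al. (2024) formalized this as the shared-factor Tucker (SF-Tucker) format. Their SF-HOSVD algorithm takes the leading left singular vectors of the concatenated shared unfoldings. They proved that it is quasioptimal with constant $\sqrt d$ for tensors of order $d$, and noted that this guarantee concerns the Frobenius norm only.

In this paper, we study the spectral norm. We look for a factor of prescribed rank that minimizes the largest spectral-norm error over the $s$ shared unfoldings. For a factor used in one mode, the SVD solves this problem exactly, so any loss is caused by sharing. For a square matrix $A$, the problem is equivalent to minimizing $\|A-UGU^T\|_2$.

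We obtain the following results for this criterion.

- The quasioptimality constant of SF-HOSVD is exactly $\sqrt s$. For two shared modes, the case of knowledge graphs, the loss can be removed: the optimum is the maximum of one singular value over weighted concatenations (Section 3).
- For every fixed $s$ and $\varepsilon$, a randomized polynomial-time algorithm with exact numerical primitives has constant $2+\varepsilon$, with no increase in rank (Section 4).
- Exact optimization is NP-hard for three shared modes. For every $\varepsilon>0$ and all sufficiently large fixed $s$, achieving the constant $2-\varepsilon$ is Unique-Games-hard (Section 5).

## 2 RELATED WORK

**Quasioptimal Tensor Approximation.** SF-HOSVD adapts the higher-order SVD of De Lathauwer et al. (2000). Molozhavenko and Rakhuba (2025) extended factor sharing to tensor trains. Fahrbach and Ghadiri (2025) showed that the Frobenius constant $\sqrt d$ is tight for HOSVD and two related methods. Amsel et al. (2026) ask for polynomial-time improvements of such Frobenius bounds. We use a different error measure, and our lower bound applies to all polynomial-time algorithms.

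**Common Subspaces.** Geometrically, our optimum is a Kolmogorov width of a union of $s$ ellipsoids. Semidefinite rounding gives the ratio $O(\sqrt{\log s})$ when the ellipsoids are segments (Varadarajan et al., 2007), or when only one direction is discarded (Nemirovski et al., 1999). We know of no earlier bound of order smaller than $\sqrt s$ for general ellipsoids and ranks. The Frobenius analogue is fair PCA, which is solvable in polynomial time for a fixed number of groups (Tantipongpipat et al., 2019).

**Pairs Of Quadratic Forms.** With one discarded direction, our two-mode formula is Yuan's lemma (Yuan, 1990). Its complex Hermitian version can be deduced from the description of higher-rank numerical ranges by Li and Sze (2008). We give a constructive proof over the reals using the classical block form of a symmetric pencil (Lancaster and Rodman, 2005).

**Rounding And Hardness.** Our algorithm adds constraints adaptively, following the knapsack-cover method of Carr et al. (2000). Its rounding uses the comparison inequality of Gordon (1985), with a distance estimate in the style of Chandrasekaran et al. (2012). The closest hardness results we know concern spectral discrepancy (Spielman and Zhang, 2022) and the noncommutative Grothendieck problem (Briët et al., 2017). Our reduction uses expander replacement (see Dinur, 2007), the idea of quantum expanders (Ben-Aroya et al., 2010), and the leave-one-out argument behind the Marchenko–Pastur law (Bai and Silverstein, 2010).

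## 3 SPECTRAL ERROR OF A SHARED FACTOR

### 3.1 Problem And Notation

Let $\mathcal X$ be a real tensor with $s\ge2$ shared modes of size $n$ and any number of other modes. Denote its unfoldings along the shared modes by $A_1,\dots,A_s$, and put $M_i=A_iA_i^T$. For $U\in\mathbb R^{n\times r}$ with orthonormal columns and $r<n$, define

$$\operatorname{err}(U)=\max_{i\le s}\|A_i-UU^TA_i\|_2,\qquad \operatorname{opt}_r=\min_U\operatorname{err}(U).$$

It is convenient to work with the discarded subspace $W=\operatorname{range}(U)^\perp$, of dimension $k=n-r$. If $Q_W$ is the orthoprojector onto $W$, then $\operatorname{err}(U)^2$ equals

$$\mu(W)=\max_i\|A_i^TQ_WA_i\|_2=\max_i\ \max_{w\in W,\ \|w\|=1}w^TM_iw. \tag{1}$$

In particular, $\mu(W\oplus W')\le\mu(W)+\mu(W')$ for orthogonal subspaces.

**Notation.** We write $(A_1\mid\dots\mid A_s)$ for concatenation, $\preceq$ for the semidefinite order, and $\operatorname{diag}C$ for the vector of diagonal entries of $C$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in decreasing order. In algorithms, we treat eigendecompositions, semidefinite programs and Gaussian sampling as exact polynomial-time primitives.

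### 3.2 The Constant Of SF-HOSVD

SF-HOSVD takes $U$ to be the first $r$ left singular vectors of $(A_1\mid\dots\mid A_s)$.

**Proposition 3.1.** *This factor satisfies $\operatorname{err}(U)\le\sqrt s\,\operatorname{opt}_r$. The constant is sharp for every $s\ge2$.*

*Proof.* If $W$ is an optimal discarded subspace, then

$$\operatorname{err}(U)\le\sigma_{r+1}(A_1\mid\dots\mid A_s)\le\|Q_W(A_1\mid\dots\mid A_s)\|_2\le\sqrt s\,\operatorname{opt}_r .$$

For sharpness, take orthonormal vectors $e_1,\dots,e_s,f_1,\dots,f_{s-1}$. Let $\mathcal T_i$ be the rank-one tensor with $e_i$ in mode $i+1$ and $f_i$ in the other modes. Put $\mathcal X=e_1\otimes\dots\otimes e_s+\delta\sum_{i<s}\mathcal T_i$ and $r=s-1$.

The matrix $\sum_iM_i$ is diagonal. It equals $1+\delta^2$ on $e_1,\dots,e_{s-1}$, $1$ on $e_s$, and $(s-1)\delta^2$ on the $f_i$. For small $\delta>0$, SF-HOSVD discards $e_s$ and has error at least 1. Keeping the orthogonal complement of $e_1+\dots+e_s$ within $\operatorname{span}(e_1,\dots,e_s)$ gives error at most $s^{-1/2}+\delta$. □

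### 3.3 Two Shared Modes

**Theorem 3.1.** *For $s=2$,*

$$\operatorname{opt}_r=\max_{0\le t\le1}\sigma_{r+1}\big(\sqrt{1-t}\,A_1\mid\sqrt t\,A_2\big).$$

*Proof.* See Appx. A. □

The proof tests a proposed error level with one eigendecomposition of an $n\times n$ pencil, after an arbitrarily small perturbation. Bisection from the bounds of Proposition 3.1 gives a factor within $1+\varepsilon$ of optimal after $O(\log(1/\varepsilon))$ tests. For matrices, we obtain an Eckart–Young theorem for the shared rank.

**Corollary 3.1.** *For every $A\in\mathbb R^{n\times n}$ and $r<n$,*

$$\min_{U\in\mathbb R^{n\times r},\ G\in\mathbb R^{r\times r}}\|A-UGU^T\|_2=\max_{0\le t\le1}\sigma_{r+1}\big(\sqrt{1-t}\,A\mid\sqrt t\,A^T\big).$$

*Proof.* We may assume $U^TU=I$. In a basis extending $U$, the core $G$ changes only the upper left block of the residual. Parrott (1978) proved that the least norm of a $2\times2$ block matrix with a free upper left block is the larger of the norms of its second block row and second block column. Here this is $\operatorname{err}(U)$. □

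**Remark 3.1.** The analogous formula with three weights fails. For $e_1\otimes e_2\otimes e_3$ and $r=1$, it gives $\sqrt{1/2}$, whereas $\operatorname{opt}_1=\sqrt{2/3}$.

## 4 AN ORDER-INDEPENDENT CONSTANT

**Theorem 4.1.** *Fix $s\ge2$ and $\varepsilon\in(0,1]$. With the primitives of Section 3.1, a randomized polynomial-time algorithm finds, for any $\mathcal X$ and $r$, a factor $U\in\mathbb R^{n\times r}$ such that $\operatorname{err}(U)\le(2+\varepsilon)\operatorname{opt}_r$ with probability at least $1/2$.*

*Proof.* See Appx. B.2. □

We now describe the algorithm. By guessing the scale, we may assume $\operatorname{opt}_r\le1$ and aim for $\mu(W)\le4+\varepsilon$. Set

$$\delta=\varepsilon/100,\qquad m_0=(11/\varepsilon)^2\big(1+\sqrt{2\ln(2s)}\big)^2 .$$

### 4.1 Rounding A Fractional Subspace

The discarded subspace consists of a deterministic part $E$ and $m$ random directions, drawn using a relaxed projector $Y$.

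**Lemma 4.1.** *Let $\Pi$ be the orthoprojector onto a subspace $E$, and let $m\ge m_0$ be an integer. Suppose that $Y\succeq0$ satisfies, for all $i$,*

$$\Pi Y=0,\qquad \operatorname{tr}Y=m,\qquad \operatorname{tr}(M_iY)\le m, \tag{2}$$

$$\|Y\|_2\le\tfrac12+\delta,\qquad A_i^T(\Pi+2Y)A_i\preceq(2+18\delta)I. \tag{3}$$

*Put $S=2Y/(1+4\delta)$, and let $G$ have $m$ independent standard Gaussian columns in $E^\perp$. With probability at least $1/2$, the subspace*

$$W=E\oplus\operatorname{range}\big(S^{1/2}(I-S)^{-1/2}G\big)$$

*has dimension $\dim E+m$ and satisfies $\mu(W)\le4+\varepsilon$.*

*Proof.* See Appx. B.1. □

### 4.2 Finding The Deterministic Part

We maintain an estimate $Z$ of the optimal projector and read off $E$ from its large eigenvalues. For $m=k-\dim E$, the next estimate $Z^+$ must admit a matrix $Y$ such that

$$0\preceq Y\preceq Z^+,\qquad A_i^TZ^+A_i\preceq I\ \text{ for all }i,\qquad Y\text{ satisfies (2)}. \tag{4}$$

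Distances are measured by $\|\Delta\|_\Gamma=\|\Gamma\Delta\Gamma\|_F$, where $\Gamma=(I+\sum_iM_i)^{1/2}$.

When $m$ is small, we instead find the missing directions from the system

$$B^TB=I_m,\qquad B^TM_iB+C_i^TC_i=I_m\quad(i\le s), \tag{5}$$

where the columns of $B$ lie in $E^\perp$ and $C_i\in\mathbb R^{m\times m}$.

**Algorithm 1** Choosing the discarded subspace

```
Require: A_1, ..., A_s with opt_r ≤ 1; k = n − r; ε.
Ensure:  with probability ≥ 1/2, dim W = k and μ(W) ≤ 4 + ε.
  Z = 0
  loop
    E = span of the eigenvectors of Z with eigenvalue ≥ 1/2
    m = k − dim E
    if m ≤ 0:    return a k-dimensional subspace of E
    if m ≤ m_0:  solve (5) to entrywise accuracy 1/(3m)
                 return E ⊕ range(B)
    (Z⁺, Y) = a minimizer of ‖Z⁺ − Z‖_Γ subject to (4)
    if ‖Z⁺ − Z‖_Γ ≤ δ:  return W from Lemma 4.1
    Z = Z⁺
```

## 5 LOWER BOUNDS

### 5.1 Prescribing The Unfoldings

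The next lemma lets us construct hard instances from arbitrary matrices.

**Lemma 5.1.** *Fix $s\ge3$. Given rational matrices $A_1,\dots,A_s$ with $n_0$ rows and $1\le k\le n_0$, one can construct in polynomial time a rational tensor in $(\mathbb R^n)^{\otimes s}$, with all modes shared, for which*

$$\operatorname{opt}_{n-k}^2=\min\{\mu(W):W\subseteq\mathbb R^{n_0},\ \dim W=k\}.$$

*Here $\mu$ is defined by (1) from the given matrices.*

*Proof.* Take an integer $h>\max_i\|A_i\|_F$. For each column $a$ of each $A_i$, introduce two new coordinate vectors $f,g$. Add the rank-one term with $a$ in mode $i$ and $f$ elsewhere. Also add, with coefficient $h$, the $s$ terms with $f$ in one mode and $g$ elsewhere.

Any two terms have orthogonal vectors in at least two modes, so they produce no cross terms in the Gram matrix of any unfolding. The $i$-th Gram matrix is therefore $M_i\oplus H_i$ with $H_i\succeq h^2I$. This gives the inequality "$\le$" and shows that $\tau=\operatorname{opt}_{n-k}^2<h^2$.

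Every vector $(x,y)$ of an optimal discarded subspace satisfies

$$0\le x^TM_ix\le\tau\|x\|^2-(h^2-\tau)\|y\|^2 .$$

Hence $(x,y)\mapsto x$ is injective on that subspace, and its image has $\mu\le\tau$. □

### 5.2 Three Shared Modes

**Theorem 5.1.** *Given a rational $n\times n\times n$ tensor with all modes shared and integers $r,K$, it is NP-hard to decide whether $\operatorname{opt}_r\le K$.*

*Proof.* We reduce from Partition: given $a\in\mathbb Z^k$, decide whether $a^Tz=0$ for some $z\in\{\pm1\}^k$. Let $\Lambda$ be diagonal with entries $1,\dots,k$. On pairs $(x,y)\in\mathbb R^k\times\mathbb R^k$, consider the quadratic forms

$$F_1=\|x\|^2-\|y\|^2,\quad F_2=y^T\Lambda y-x^T\Lambda x,\quad F_3=\|a\|^2\|x-x_1\mathbf 1\|^2-(a^Ty)^2 .$$

Suppose that all three are nonnegative on a $k$-dimensional subspace. By $F_1$, this subspace is a graph $y=Zx$ with $Z^TZ\preceq I$. By $F_2$, we have $Z^T\Lambda Z\succeq\Lambda$. Taking determinants forces equality in both relations. Thus $Z$ is orthogonal and commutes with $\Lambda$, so it is diagonal with entries $z_j=\pm1$. Evaluating $F_3$ at $x=\mathbf 1$ gives $a^Tz=0$.

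Conversely, if $a^Tz=0$, then $a^TZx=a^TZ(x-x_1\mathbf 1)$, and all three forms are nonnegative on this graph.

Choose $K$ so that the integer matrices $M_i=K^2I-F_i$ are diagonally dominant with positive diagonal. Each is a nonnegative integer combination of matrices $vv^T$ with $v=e_j$ or $v=e_j\pm e_l$. Binary expansion writes each coefficient as a sum of polynomially many squares, which gives $M_i=A_iA_i^T$ with integer $A_i$. Now apply Lemma 5.1. □

### 5.3 Many Shared Modes

A unique game is a bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell$ of the vertices satisfies $e=(u,v)$ if $\ell(v)=\pi_e(\ell(u))$. The value of the game is the largest fraction of edges satisfied by one labeling. We use the following statement, conjectured by Khot (2002) and proved in a recent preprint (OpenAI, 2026).

**(UG)** *For every $\zeta\in(0,1/2)$ there is $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1-\zeta$ from those of value at most $\zeta$.*

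**Theorem 5.2.** *Assume (UG). For every $\varepsilon\in(0,1]$ there is $s_0$ such that the following holds for every fixed $s\ge s_0$. Given $r$ and a rational tensor in $(\mathbb R^n)^{\otimes s}$ with all modes shared, it is NP-hard to distinguish $\operatorname{opt}_r\le1$ from $\operatorname{opt}_r>2-\varepsilon$.*

*Proof.* See Appx. C. □

The reduction splits a vector into one component per label, rotates the components independently, and adds them. On a subspace that encodes a consistent labeling, this map is an isometry. Without such a labeling, its norm reaches that of a normalized square Gaussian matrix, which is asymptotically 2.

## 6 CONCLUSION

For the modewise spectral error, the factor $\sqrt s$ lost by SF-HOSVD is avoidable. The infimum of the constants achievable in randomized polynomial time is 1 for two shared modes and at most 2 for every fixed number of modes. By (UG), it tends to 2 as the number of modes grows, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

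## 7 LIMITATIONS

Beyond the matrix case, our criterion measures the factor on each unfolding and is not a norm of the full tensor residual. The results do not improve the Frobenius constant $\sqrt d$. The exponent in the running time of Algorithm 1 depends on $s$ and $\varepsilon$ through (5), and we do not analyze rounding errors in its primitives. We do not determine the best constant for any individual $s\ge3$.

## A Two shared modes (Proof of Theorem 3.1)

Let $\tau_*=\max_{t\in[0,1]}\lambda_{r+1}((1-t)M_1+tM_2)$, the square of the claimed value. The Courant–Fischer theorem gives $\mu(W)\ge\tau_*$ whenever $\dim W=k$.

For the converse, take $\tau>\tau_*$ and put $F_i=\tau I-M_i$. Then $F(t)=(1-t)F_1+tF_2$ has at least $k$ positive eigenvalues for every $t\in[0,1]$. We construct a $k$-dimensional subspace on which $F_1$ and $F_2$ are positive definite. Letting $\tau$ decrease to $\tau_*$ then proves the theorem.

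Both $\tau_*$ and $\min_W\mu(W)$ depend continuously on the symmetric matrices $M_i$. After an arbitrarily small perturbation, we may therefore assume that $F_1,F_2$ are invertible and that $F_1^{-1}F_2$ has simple eigenvalues. These conditions exclude the zero set of a polynomial, which is nonzero as diagonal pairs show.

**Blocks.** Eigenvectors $z,z'$ for different eigenvalues satisfy $z^TF_1z'=z^TF_2z'=0$. Invertibility then gives $z^TF_1z\ne0$. Thus $\mathbb R^n$ splits into lines and planes that are mutually orthogonal for both forms. Call a vector *good* if both forms are positive on it.

A plane comes from a nonreal eigenvalue $\lambda$ with eigenvector $z$. At $\operatorname{Re}(\alpha z)$, the forms take the values $\operatorname{Re}\xi$ and $\operatorname{Re}(\lambda\xi)$, where $\xi=\alpha^2z^TF_1z/2$. As $\alpha$ ranges over $\mathbb C$, these pairs cover $\mathbb R^2$. So the plane contains a good vector and a vector on which both forms are negative. It contributes exactly one positive eigenvalue to every $F(t)$.

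A line on which the forms have the same sign either contains a good vector or contributes no positive eigenvalue. On every other line, a suitably scaled vector $v$ satisfies

$$v^TF(t)v=t-\theta_v\quad\text{or}\quad v^TF(t)v=\theta_v-t .$$

Call these lines *opening* and *closing*, respectively. The numbers $\theta_v=1/(1-\lambda_v)\in(0,1)$, where $\lambda_v$ is the eigenvalue of the line, are distinct. If $u$ is opening, $v$ is closing and $\theta_u<\theta_v$, then $u+v$ is good, because its value is $\theta_v-\theta_u$ for every $t$.

**Matching.** Scan the lines by increasing $\theta$. Match each closing line to an earlier unmatched opening line whenever one exists. Let $t_*$ be the position of the last unmatched closing line, or $0$ if there is none.

Among these lines, those positive at $t_*$ are the opening lines before $t_*$ and the closing lines after $t_*$. All of them are matched. No pair straddles $t_*$, so they belong to different pairs.

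Choose one good vector from each plane, each good line and each matched pair. By Sylvester's law of inertia applied to $F(t_*)$, there are at least $k$ such vectors. They use disjoint blocks, so both forms are positive definite on their span. □

## B The approximation algorithm

### B.1 Rounding (Proof of Lemma 4.1)

We have $\|S\|_2<1$ and $\operatorname{tr}S>m$. Hence $\operatorname{rank}S>m$, and the dimension claim holds almost surely.

Fix $i$. Put $c=4+\varepsilon$, $a=2+18\delta$, $T=\Pi+S$ and $\Psi=T^{1/2}M_iT^{1/2}/c$. By (3), $\Psi\preceq(a/c)I$, so

$$(I-\Psi)^{-1}\preceq I+\frac{c}{c-a}\Psi. \tag{6}$$

Let $\mathcal C$ be the cone of those $x\in E^\perp$ for which some vector $w=e+S^{1/2}(I-S)^{-1/2}x$ with $e\in E$ satisfies $w^TM_iw>c\|w\|^2$. By (3), $0\notin\mathcal C$. It suffices to show that $\operatorname{range}G$ meets $\mathcal C$ with probability at most $1/(2s)$. We may assume $\mathcal C\ne\emptyset$.

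**Distance to the cone.** For $x,e,w$ as above, put $v=e+(I-S)^{-1/2}x$. Then $w=T^{1/2}v$ and $x=(I-T)^{1/2}v$, so

$$\|x\|^2=\|v\|^2-\|w\|^2\ge v^T(I-\Psi)v .$$

For any $g\in E^\perp$, minimizing over $v$ gives

$$\|g-x\|^2\ge\|g\|^2-g^T(I-T)^{1/2}(I-\Psi)^{-1}(I-T)^{1/2}g .$$

Now let $g$ be standard Gaussian in $E^\perp$. Using (6), $T-T^2\preceq S$ and (2), we obtain

$$\mathbb E\operatorname{dist}(g,\mathcal C)^2\ge\operatorname{tr}S-\frac{\operatorname{tr}(M_iS)}{c-a}\ge\frac{(1+0.82\varepsilon)\,m}{(1+0.04\varepsilon)(1+0.41\varepsilon)}\ge\Big(1+\frac\varepsilon5\Big)m .$$

The distance is 1-Lipschitz in $g$, so its variance is at most 1. Consequently,

$$\mathbb E\operatorname{dist}(g,\mathcal C)\ge(1+\varepsilon/11)\sqrt m-1. \tag{7}$$

**Avoiding the cone.** We use the following comparison of Gordon (1985). Let $X_{pq}$ and $X'_{pq}$ be finite centered Gaussian arrays. Suppose that $\mathbb EX_{pq}X_{p'q'}\ge\mathbb EX'_{pq}X'_{p'q'}$ for all indices, with equality when $p=p'$. Then, for any constants $b_{pq}$, the variable $\min_p\max_q(X_{pq}-b_{pq})$ stochastically dominates $\min_p\max_q(X'_{pq}-b_{pq})$.

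Take $p=(u,x)$ with a unit vector $u\in\mathbb R^m$ and $x\in\mathcal C$, and let $q$ be a unit vector in $E^\perp$. Set

$$X_{pq}=q^TGu+\gamma,\qquad X'_{pq}=q^Tg+u^Th,\qquad b_{pq}=q^Tx,$$

with independent standard Gaussian $\gamma\in\mathbb R$ and $h\in\mathbb R^m$. The difference of covariances is $(1-u^Tu')(1-q^Tq')$, as required. Passing to the limit from finite index sets and using (7),

$$\mathbb E\min_{\|u\|=1}\operatorname{dist}(Gu,\mathcal C)\ge\mathbb E\operatorname{dist}(g,\mathcal C)-\sqrt m\ge\frac{\varepsilon\sqrt m}{11}-1\ge\sqrt{2\ln(2s)} .$$

This minimum is 1-Lipschitz in $G$ for the Frobenius norm. By Gaussian concentration, it vanishes with probability at most $1/(2s)$. □

### B.2 Correctness and running time (Proof of Theorem 4.1)

If SF-HOSVD has error zero, return its factor. Otherwise Proposition 3.1 locates $\operatorname{opt}_r$ within a factor $\sqrt s$. Cover this interval by a geometric grid of ratio $1+\varepsilon/4$, divide the tensor by each grid value, and run Algorithm 1. Abort a run if a subproblem is infeasible or the iteration bound below is exceeded, and keep the best output.

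Since $(1+\varepsilon/4)\sqrt{4+\varepsilon}\le2+\varepsilon$, it remains to analyze a run with $\operatorname{opt}_r\le1$. Let $W_*$ be an optimal discarded subspace and $Q_*$ its orthoprojector.

Every iterate satisfies $Z\succeq0$ and $A_i^TZA_i\preceq I$. The orthoprojector $\Pi$ onto $E$ satisfies $\Pi\preceq2Z$, so $\mu(E)\le2$. This settles the exit with $m\le0$. If $m>0$, then $W_*\cap E^\perp$ contains a subspace $W'$ of dimension $m$, and $\mu(W')\le1$.

**Few missing directions.** An orthonormal basis of $W'$ shows that (5) is feasible. Bienstock (2016) proved the following: for a feasible system of a fixed number of quadratic inequalities, at least one strictly convex, a point violating each by at most $\beta$ can be found in time polynomial in the input size and $\log(1/\beta)$.

Write $B$ in a basis of $E^\perp$, split each equation into two inequalities, and add the redundant constraint $\|B\|_F^2+\sum_i\|C_i\|_F^2\le(s+1)m$. For $m\le m_0$, the number of inequalities is bounded. The computed $B$ satisfies $B^TB\succeq\frac23I$ and $B^TM_iB\preceq\frac43I$. Thus $\mu(\operatorname{range}B)\le2$, and the output has $\mu\le4$.

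**Number of iterations.** The pair $(Q_*,Q_{W'})$ satisfies (4). Hence $Z^+$ is the projection of $Z$ onto a closed convex set containing $Q_*$, and

$$\|Z^+-Q_*\|_\Gamma^2\le\|Z-Q_*\|_\Gamma^2-\|Z^+-Z\|_\Gamma^2 .$$

Also $\|Q_*\|_\Gamma^2\le k(s+1)^2$, because $Q_*\Gamma^2Q_*\preceq(s+1)I$. The algorithm therefore stops within $1+k(s+1)^2/\delta^2$ iterations.

**The rounding exit.** Here $Z^+\preceq Z+\delta\Gamma^{-2}$. With $\Pi'=I-\Pi$, this gives

$$Y=\Pi'Y\Pi'\preceq\Pi'Z\Pi'+\delta\,\Pi'\Gamma^{-2}\Pi' .$$

Therefore $\|Y\|_2\le\frac12+\delta$. Since $Z$ commutes with $\Pi$, we also have $\Pi+2Y\preceq2Z+2\delta\,\Pi'\Gamma^{-2}\Pi'$. Finally,

$$\|\Gamma^{-1}\Pi'A_i\|_2\le\|\Gamma^{-1}A_i\|_2+\|\Pi A_i\|_2\le1+\sqrt2<3 .$$

Thus (3) holds, and Lemma 4.1 applies. □

## C Hardness for many modes

### C.1 The norm test

Let $L$ be a power of 4. A *test rotation* is obtained from the orthogonal Sylvester–Hadamard matrix of order $L$ by giving its rows and columns independent random signs and permuting its rows uniformly at random. Its law has finite support and is invariant under row permutations and row sign changes. Each row is uniform on $\{\pm L^{-1/2}\}^L$.

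**Lemma C.1.** *For every $\varepsilon\in(0,1]$ there is $\eta_0>0$ such that the following holds whenever $0<\eta\le\eta_0$, $L\ge1/\eta$ and $(1-\eta)LN\le k\le LN$. Let $B_1,\dots,B_R\in\mathbb R^{LN\times k}$ satisfy $\sum_bB_b^TB_b=I$. Split $B_b$ into $L$ row blocks $B_{b,l}\in\mathbb R^{N\times k}$, and suppose that*

$$\sum_b\|\Theta_b\|_F^2\le\eta N,\qquad\text{where }\ \Theta_b=\frac1L\sum_lB_{b,l}B_{b,l}^T. \tag{8}$$

*For independent test rotations $\Omega_b$, the matrix $X=\sum_b(\Omega_b\otimes I_N)B_b$ satisfies $\|X\|_2^2>4-\varepsilon$ with positive probability.*

*Proof.* Suppose that $\|X\|_2^2\le4-\varepsilon$ always, and put $c=4-\varepsilon/2$. Constants in $O(\cdot)$ depend only on $\varepsilon$.

The $j$-th row block of $X$ is $X_j=\sum_bX_{b,j}$, where $X_{b,j}=\sum_l(\Omega_b)_{jl}B_{b,l}$. Define

$$H=(cI-X^TX)^{-1},\qquad H_1=\Big(cI-\sum_{j\ge2}X_j^TX_j\Big)^{-1},\qquad K=X_1H_1X_1^T .$$

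Both inverses are positive definite and have norm at most $2/\varepsilon$. Since $H_1^{-1}-X_1^TX_1\succ0$, we have $0\preceq K\prec I$. The Woodbury identity gives $X_1HX_1^T=K(I-K)^{-1}$. Put

$$h=\frac{\mathbb E\operatorname{tr}H}{LN}\ge\frac{1-\eta}4,\qquad \kappa=\frac{\mathbb E\operatorname{tr}K}{N}\in[0,1).$$

Take expectations in $c\operatorname{tr}H=k+\sum_j\operatorname{tr}(X_jHX_j^T)$. The row blocks are exchangeable and $t/(1-t)$ is convex, so

$$ch\ge1-\eta+\frac{\kappa}{1-\kappa}=\frac1{1-\kappa}-\eta\ge4\kappa-\eta. \tag{9}$$

We will show that $\kappa=h+O(\sqrt\eta)$. Then (9) gives $\varepsilon h/2=O(\sqrt\eta)$, a contradiction for small $\eta$.

**Moment bounds.** We have $\sum_b\mathbb E\|X_{b,j}\|_F^2=k/L\le N$. Moreover, for independent random signs $\xi_l$,

$$X_{b,1}X_{b,1}^T=\Theta_b+\frac1L\sum_{l<l'}\xi_l\xi_{l'}\big(B_{b,l}B_{b,l'}^T+B_{b,l'}B_{b,l}^T\big).$$

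The sign products are centered and uncorrelated, and $\sum_b\|B_bB_b^T\|_F^2\le k$. Hence

$$\sum_b\mathbb E\|X_{b,1}X_{b,1}^T\|_F^2\le\eta N+\frac{2k}{L^2}\le3\eta N. \tag{10}$$

**Exchanging rows.** Changing the sign of the first row of any $\Omega_b$ leaves $H_1$ unchanged. Therefore

$$\mathbb E\operatorname{tr}K=\sum_b\mathbb E\operatorname{tr}(X_{b,1}H_1X_{b,1}^T).$$

Fix $j\ge2$. Let $H_1^{(b)}$ be the value of $H_1$ after rows 1 and $j$ of $\Omega_b$ alone are exchanged. This exchange preserves the law, so

$$\mathbb E\operatorname{tr}(X_{b,j}H_1X_{b,j}^T)=\mathbb E\operatorname{tr}(X_{b,1}H_1^{(b)}X_{b,1}^T).$$

It replaces $X_j$ by $X_j'=X_j+\Delta_b$, where $\Delta_b=X_{b,1}-X_{b,j}$. Both $X_j$ and $X_j'$ have norm at most 2. The resolvent identity gives

$$\|H_1^{(b)}-H_1\|_F=\big\|H_1^{(b)}\big(X_j'^T\Delta_b+\Delta_b^TX_j\big)H_1\big\|_F=O(\|\Delta_b\|_F).$$

We have $\sum_b\mathbb E\|\Delta_b\|_F^2\le4N$. By Cauchy–Schwarz and (10),

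$$\sum_b\mathbb E\operatorname{tr}(X_{b,j}H_1X_{b,j}^T)=\mathbb E\operatorname{tr}K+O(\sqrt\eta\,N).$$

This also holds for $j=1$. Average over $j$ and use $\sum_{b,j}X_{b,j}^TX_{b,j}=I$ to get

$$\frac1L\mathbb E\operatorname{tr}H_1=\mathbb E\operatorname{tr}K+O(\sqrt\eta\,N).$$

Finally, $H-H_1$ has rank at most $N$ and norm $O(1)$. Thus $\kappa=h+O(\sqrt\eta+1/L)=h+O(\sqrt\eta)$. □

### C.2 Averaging with boundedly many matrices

The number of modes must not depend on the size of the game. We use two standard facts about expanders to ensure this.

**(E1)** For every $\eta>0$ there is $D$ such that, for each $j$, one can construct in time polynomial in $j$ a list of $D$ permutation matrices whose mean is within $\eta$ of $\mathbf 1\mathbf 1^T/j$ in spectral norm. To obtain it, take a power of a lazy constant-degree expander on $j$ vertices (see Dinur, 2007) and decompose it into permutations.

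**(E2)** The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ generated by the elementary matrices with off-diagonal entry $\pm1$ have a spectral gap bounded below independently of the prime $p$ (Lubotzky, 1994).

**Lemma C.2.** *Fix $\eta>0$. Given $\nu$, one can construct in time polynomial in $\nu$ an integer $q$ and a list of signed permutation matrices, each block diagonal with $\nu$ blocks of order $q$. The length of the list depends only on $\eta$, and a uniformly random member $V$ satisfies*

$$\|\mathbb E\,VCV^T\|_F\le\|\operatorname{diag}C\|+\eta\|C\|_F\quad\text{for every }C.$$

*Proof.* Let $h$ be the least power of two with $h\ge\max(8,\nu+1)$. Choose a prime $p\in(h,2h)$ and put $q=p+1$. Pad $\nu$ distinct nonconstant rows of the $\pm1$ Sylvester–Hadamard matrix of order $h$ with ones, obtaining $c_1,\dots,c_\nu\in\{\pm1\}^q$.

For $x\ne y$, the vectors $c_x,c_y$ differ in at least $q/4$ positions. All the vectors have the same fraction of negative entries, between $1/4$ and $1/2$. So for any $x,y$, at least $3q^2/8-q\ge q^2/4$ ordered pairs $j\ne j'$ satisfy $c_x(j)\ne c_y(j')$.

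Let $\Xi$ be the diagonal matrix with diagonal $(c_1,\dots,c_\nu)$, and put $\mathsf S(C)=(C+\Xi C\Xi)/2$. Let $\mathsf G$ average the conjugations by $I_\nu\otimes\rho(g)$, where $\rho$ is the permutation action of $\mathrm{SL}_2(\mathbb F_p)$ on the $q$ points of the projective line. This action is 2-transitive. Hence $\mathsf G$ is the orthoprojector onto the span of the mutually orthogonal matrices

$$e_xe_y^T\otimes I_q,\qquad e_xe_y^T\otimes(\mathbf 1\mathbf 1^T-I_q).$$

Each of these is an eigenvector of $\mathsf{GS}$. Its eigenvalue is the fraction of its nonzero entries at which the row and column signs of $\Xi$ agree. This is at most $3/4$, except for the diagonal matrices $e_xe_x^T\otimes I_q$. Therefore

$$\|(\mathsf{GS})^j\mathsf G(C)\|_F\le\|\operatorname{diag}C\|+(3/4)^j\|C\|_F .$$

Choose $j$ with $(3/4)^j\le\eta/2$. By (E2), a lazy walk whose length depends only on $\eta$ approximates $\mathsf G$ within $\eta/(2j+2)$ in operator norm. Substitute it for each occurrence of $\mathsf G$. The resulting map averages boundedly many conjugations of the required form. □

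### C.3 The reduction (Proof of Theorem 5.2)

Choose the parameters in the following order: a positive rational $\eta\le\min(\eta_0,1/32)$; a power of four $L\ge2/\eta$; $D$ from (E1); $\zeta=\min\{\eta/(D+1),\eta^2/16\}$; and $R$ from (UG).

**Construction.** Take a unique game with edge set $\mathcal E$. Apply Lemma C.2 with $\nu=|\mathcal E|$, and put $N=|\mathcal E|q$. Index the coordinates of $\mathbb R^R\otimes\mathbb R^N$ by $(b,e,t)\in[R]\times\mathcal E\times[q]$.

Apply (E1) to the edges at each left vertex. Combining equally numbered permutations gives $D$ permutations $e\mapsto e'$ of $\mathcal E$ that preserve left endpoints. A uniformly random one defines the permutation matrix

$$O':\ (b,e,t)\mapsto(\pi_{e'}\pi_e^{-1}(b),e',t).$$

In the same way, permutations that preserve right endpoints define

$$O'':\ (b,e,t)\mapsto(b,e',t).$$

Let $P'$ and $P''$ be the corresponding averaging operators in which $e'$ is uniform among all edges with the same endpoint. They are orthoprojectors, within $\eta$ of $\mathbb EO'$ and $\mathbb EO''$ in spectral norm.

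Put $O=(I_R\otimes V)O''O'$, with independent factors. Draw independent copies $O_1,\dots,O_L$ and independent test rotations $\Omega_1,\dots,\Omega_R$. For $w=(w_1,\dots,w_L)\in(\mathbb R^R\otimes\mathbb R^N)^L$, define

$$J_bw=\big((e_b^T\otimes I_N)O_lw_l\big)_{l\le L},\qquad A^T=\sum_b(\Omega_b\otimes I_N)J_b .$$

Note that $\sum_bJ_b^TJ_b=I$.

The number $s_0$ of outcomes depends only on $\varepsilon$. Let $A_1,\dots,A_s$ list the resulting rational matrices $A$, with repetitions if $s>s_0$. Put $k=\lceil(1-\eta)LN\rceil$. By Lemma 5.1, it suffices to bound $\min_{\dim W=k}\mu(W)$ in the two cases.

**Completeness.** Let $\ell$ satisfy at least a fraction $1-\zeta$ of the edges, and let $v_e$ be the right endpoint of $e$. Call $e$ *safe* if it and its images under all $D$ left permutations are satisfied. At least a fraction $1-(D+1)\zeta\ge1-\eta$ of the edges are safe.

Let $W_1$ be spanned by all coordinates $(\ell(v_e),e,t)$, and let $W_0$ be spanned by those with safe $e$. Every $O'$ maps $W_0$ into $W_1$, and both $O''$ and $I_R\otimes V$ preserve $W_1$.

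For $w\in W_0^L$, the vector $J_bw$ is therefore supported on edges with $\ell(v_e)=b$. The same holds after multiplication by $\Omega_b\otimes I_N$. These supports are disjoint, so $\|A^Tw\|=\|w\|$ for every outcome. Since $\dim W_0^L\ge k$, the minimum is at most 1.

**Soundness.** Let the game have value at most $\zeta$. Suppose, for a contradiction, that some $k$-dimensional $W$ has $\mu(W)\le4-\varepsilon$. Let $B$ be an orthonormal basis matrix of $W$, and put $B_b=J_bB$. Then $\sum_bB_b^TB_b=I$, and $A^TB$ is the matrix $X$ of Lemma C.1. It suffices to find $O_1,\dots,O_L$ for which (8) holds.

Let $Q_1,\dots,Q_L$ be the diagonal blocks of $BB^T$, and let $\bar Q$ be their mean. We have $\sum_l\|Q_l\|_F^2\le LN$ and $\|\bar Q\|_F^2\le N$. The matrix $\Theta_b$ is the $b$-th diagonal block of $L^{-1}\sum_lO_lQ_lO_l^T$. By independence of the $O_l$,

$$\mathbb E\sum_b\|\Theta_b\|_F^2\le\sum_b\|\mathbb E\Theta_b\|_F^2+N/L. \tag{11}$$

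Put $z=\operatorname{diag}\bar Q\ge0$. The matrix $\mathbb E[O''O'\bar Q(O''O')^T]$ has Frobenius norm at most $\sqrt N$. Its diagonal is $(\mathbb EO'')(\mathbb EO')z$, which is within $2\eta\sqrt N$ of $P''P'z$. Applying Lemma C.2 to its $R$ diagonal blocks gives

$$\Big(\sum_b\|\mathbb E\Theta_b\|_F^2\Big)^{1/2}\le\|P''P'z\|+3\eta\sqrt N. \tag{12}$$

Next we show that

$$\sum_bz_{b,e,t}\le4\quad\text{for every }(e,t). \tag{13}$$

For fixed $O_1,\dots,O_L$, averaging $X_1X_1^T\preceq4I$ over the test rotations gives $\sum_b\Theta_b\preceq4I$. Take all $O_l$ equal to one outcome $O$. This signed permutation permutes the fibers $[R]\times\{(e,t)\}$. The diagonal entries of $\sum_b\Theta_b$ are then exactly the sums in (13), in some order, which proves (13).

Put $y=P'z$ and $y'=P''y$. These nonnegative vectors also satisfy (13). For a fixed $t$ and $e=(u,v)$, they have the form

$$y_{b,e,t}=\alpha_u(\pi_e^{-1}(b)),\qquad y'_{b,e,t}=\beta_v(b),$$

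where each $\alpha_u$ and $\beta_v$ has total mass at most 4. Label the vertices independently, with distributions that dominate $\alpha_u/4$ and $\beta_v/4$. The expected number of satisfied edges is at least $\frac1{16}\sum_{b,e}y_{b,e,t}y'_{b,e,t}$, and it is at most $\zeta|\mathcal E|$. Summing over $t$,

$$\|P''P'z\|^2=\langle y,y'\rangle\le16\zeta N\le\eta^2N .$$

Together with (11) and (12), this yields

$$\mathbb E\sum_b\|\Theta_b\|_F^2\le16\eta^2N+N/L\le\eta N .$$

Some choice of $O_1,\dots,O_L$ therefore satisfies (8). Lemma C.1 then gives an outcome with $\|A^TB\|_2^2>4-\varepsilon$, a contradiction.

Hence the tensor of Lemma 5.1, with $r=n-k$, satisfies $\operatorname{opt}_r>\sqrt{4-\varepsilon}\ge2-\varepsilon$. □
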